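# SHARP HÖLDER AND LIPSCHITZ STABILITY FOR PARAMETRIC LINEAR PROGRAMS WITH SPECTRAHEDRAL UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider robust linear programs whose objective and constraint coefficients are perturbed and whose compact spectrahedral uncertainty sets are enlarged by a parameter $\alpha\ge0$. Chuong and Tinh characterized a one-sided Lipschitz property of the optimal value at $\alpha=0$. For every $\theta\in(0,1]$, we give a necessary and sufficient condition for two-sided Hölder continuity of order $\theta$ near such a parameter. Under the Slater condition and with a nonempty bounded solution set, the best exponent is attained and rational. Every rational number in $(0,1]$ occurs, and deciding whether the exponent equals one is coNP-hard. Under the same assumptions, the solution map is upper Hölder continuous of order $2^{-N}$, where
$$N=\min\{s,m-1\}+(\min\{n,q\}-1)(\min\{s,m\}-1).$$
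This order is optimal for the class of programs with at most $n$ variables and $q$ robust constraints whose uncertainty sets are described by at most $s$ variables and matrices of order at most $m$.

**Key words.** Robust linear program, optimal value function, solution map, Hölder continuity, error bound, facial reduction.

**AMS subject classifications.** 90C31, 90C34, 90C22, 49K40

## 1. Introduction

The uncertainty sets of a robust optimization model are estimates, as are its other data. It is therefore important to know how fast the optimal cost can rise, and how far the optimal decisions can move, when these sets are enlarged. We study both questions for the model of Chuong and Tinh [7].

For $j=1,\dots,q$ and $u=(u^1,\dots,u^{s_j})\in\mathbb R^{s_j}$, where $s_j\ge1$, let
$$\mathcal A_j(u):=a_j^0+\sum_{i=1}^{s_j}u^ia_j^i\in\mathbb R^n,\qquad \mathcal B_j(u):=b_j^0+\sum_{i=1}^{s_j}u^ib_j^i\in\mathbb R .$$
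Let $M_j$ be a fixed affine map from $\mathbb R^{s_j}$ to the space $\mathbb S^{m_j}$ of symmetric matrices of order $m_j$, and put
$$U_j^\alpha:=\{u\in\mathbb R^{s_j}\mid M_j(u)+\alpha I\succeq0\},\qquad \alpha\in[0,1].$$
We assume throughout that each $U_j^0$ is nonempty and compact. Then $m_j\ge2$, and all the sets $U_j^\alpha$ are compact because they have the same recession cone. The letters $s$ and $m$ denote upper bounds for the $s_j$ and the $m_j$.

Let $Z$ be the set of parameters $p=(c,\mathcal A,\mathcal B,\alpha)$, with the Euclidean norm of the vector $(c,a_j^i,b_j^i,\alpha)$. Each $p\in Z$ defines the robust linear program
$$\inf_{x\in\mathbb R^n}\{c^\top x\mid \mathcal A_j(u)^\top x\le\mathcal B_j(u)\ \ \forall u\in U_j^\alpha,\ j=1,\dots,q\}. \tag{RP$_p$}$$
Its feasible set, optimal value and solution set are denoted by $C(p)$, $v(p)$ and $S(p)$. The *Slater condition* holds if some $\widehat x$ satisfies all the constraints strictly. We call $p=(c,\mathcal A,\mathcal B,0)$ *regular* if the Slater condition holds at $p$ and $S(p)$ is nonempty and bounded.

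For $\widetilde p,\check p\in Z$, let $\delta(\widetilde p,\check p)$ be the largest of the numbers
$$\|\widetilde c-\check c\|,\quad \|\widetilde{\mathcal A}_j(u)-\check{\mathcal A}_j(u)\|,\quad |\widetilde{\mathcal B}_j(u)-\check{\mathcal B}_j(u)|\qquad (u\in U_j^{\max\{\widetilde\alpha,\check\alpha\}},\ j=1,\dots,q).$$
Suppose that the Slater condition holds at $p=(c,\mathcal A,\mathcal B,0)$ and that $v(p)$ is finite. Theorem 4.3 of [7] states that $p$ is regular if and only if, near $p$,
$$v(\widetilde p)-v(\check p)\le\kappa\max\{\delta(\widetilde p,\check p),|\widetilde\alpha-\check\alpha|\}\quad\text{whenever }\widetilde\alpha\le\check\alpha. \tag{1.1}$$
Because of the restriction $\widetilde\alpha\le\check\alpha$, this *order-Lipschitz* estimate does not bound the increase in cost caused by enlarging the uncertainty sets. Theorem 3.1 of [7] shows that $S$ is upper semicontinuous at regular parameters, without a rate.

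We strengthen these results in three ways.

1. For each $\theta\in(0,1]$, Theorem 4.1 characterizes the parameters $p=(c,\mathcal A,\mathcal B,0)$ near which $v$ is finite and Hölder continuous of order $\theta$. The condition is regularity together with an error bound for supporting inequalities near the worst-case scenarios of $p$. It is also equivalent to the estimate
$$v(\widetilde p)-v(\check p)\le\kappa\big(\delta(\widetilde p,\check p)+[\widetilde\alpha^\theta-\check\alpha^\theta]_+\big) \tag{1.2}$$
for *all* $\widetilde p,\check p$ near $p$, where $[t]_+:=\max\{t,0\}$. The case $\theta=1$ determines exactly when the restriction in (1.1) can be removed.

2. At a regular parameter the best exponent $\theta$ is attained and rational, and Theorem 4.5 lists its possible values. Theorem 4.4 shows that deciding whether it equals one is coNP-hard, already for $n=q=1$.

3. At a regular parameter $S$ is upper Hölder continuous of order $2^{-N}$, where
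$$N:=\min\{s,m-1\}+(\min\{n,q\}-1)(\min\{s,m\}-1). \tag{1.3}$$
For all upper bounds $n,q,s\ge1$ and $m\ge2$ on the sizes, this is the exact worst case (Theorems 3.3 and 3.4).

**Relationships to earlier stability results and error bounds.** For a fixed index set, Lipschitz continuity of the optimal value of a well-posed linear semi-infinite program is classical; see [4]. Chan and Mar [6] and Cánovas and Parra [5] proved Lipschitz estimates with respect to the Hausdorff distance between uncertainty sets. Sturm's error bound [19] controls the Hausdorff distance between $U_j^\alpha$ and $U_j^0$ by $\alpha^{2^{-d}}$ for some integer $d$; see [15] for explicit constants.

Combining these results gives a sufficient Hölder exponent for $v$, and we do not regard that consequence as new. It does not give a characterization. We show that when this Hausdorff distance has exact order $\alpha^{2^{-d}}$, the best exponent of $v$ can still be any rational number in $[2^{-d},1]$.

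The link between Hölder stability of solutions and error bounds for level sets is also known; see [8]. Our error bounds use facial reduction [3] in the manner of [19, 10, 11], and the distance to polyhedrality of [12]. For a product of cones, the bound on the number of reduction steps in [11, 12] is a sum over all factors. Proposition 3.2 shows that at most $n-1$ robust constraints contribute, however large $q$ is. Together with the joint estimate in Lemma 2.4, this gives the exact count (1.3).

Section 2 collects auxiliary results. Section 3 treats the solution map and Section 4 the optimal value function. Section 5 concludes.

## 2. Preliminaries and auxiliary results

We write $a\lesssim b$ if $a\le\kappa b$ for a constant $\kappa$ that does not depend on the variables while they range over any given bounded set. For example, $\delta(\widetilde p,\check p)\lesssim\|\widetilde p-\check p\|$. The closed unit ball is $\mathbb B$. Put
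$$f_j(x,u):=\mathcal A_j(u)^\top x-\mathcal B_j(u),\qquad g_j(x):=\nabla_uf_j(x,u),$$
$$r_j(u):=[-\lambda_{\min}(M_j(u))]_+,\qquad \sigma_j^\alpha(g):=\max_{u\in U_j^\alpha}g^\top u .$$
Thus $u\in U_j^\alpha$ if and only if $r_j(u)\le\alpha$. Accents on $f_j$ and $g_j$ refer to the data of $\widetilde p$ or $\check p$.

*Remark 2.1.* All neighborhoods in this paper are taken in the norm of the coefficients. The distance $\max\{\delta,|\widetilde\alpha-\check\alpha|\}$ of [7] is equivalent to this norm if every $U_j^0$ has an interior point. Otherwise it vanishes on some pairs of distinct parameters, and its balls can be too large for any two-sided estimate.

For instance, let $U^\alpha=[-\alpha,\alpha]$ and minimize $x$ subject to $x\ge\epsilon u/\beta$ for all $u\in U^\alpha$, where $0<\beta<\epsilon<1$. The values at $\alpha=0$ and $\alpha=\beta$ differ by $\epsilon$. In the distance of [7], these two programs are $\beta$ apart, and both are within $\epsilon$ of the program with constraint $x\ge0$.

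We use three standard facts.

**(F1)** If finitely many closed convex sets $\Gamma_i$ have a common point lying in the relative interior of each nonpolyhedral one, then $\operatorname{dist}(x,\bigcap_i\Gamma_i)\lesssim\sum_i\operatorname{dist}(x,\Gamma_i)$ [1, Corollary 3].

**(F2)** Let $G$ be an affine map on an affine space $X$, and let $K$ be a closed convex cone with $G^{-1}(K)\ne\emptyset$. If $K$ is polyhedral or $G(X)\cap\operatorname{ri}K\ne\emptyset$, then (F1) gives
$$\operatorname{dist}(x,G^{-1}(K))\lesssim\operatorname{dist}(G(x),K),\qquad x\in X.$$
Otherwise, proper separation [16, Theorem 20.2] gives a vector $z\in K^*\setminus K^\perp$ orthogonal to $G(X)$.

**(F3)** Fix $W\succeq0$, and let $\Pi$ be the orthogonal projector onto $\ker W$. Then $\|Y-\Pi Y\Pi\|\lesssim\langle W,Y\rangle^{1/2}$ for $Y\succeq0$. To see this, diagonalize $W$ and use $Y_{ab}^2\le Y_{aa}Y_{bb}$.

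When $v(p)$ is finite, let $D(p)$ be the set of *dual solutions*, that is, of pairs $(\lambda,u)\in\mathbb R_+^q\times\prod_jU_j^\alpha$ such that
$$c^\top x+\sum_{j=1}^q\lambda_jf_j(x,u_j)=v(p)\quad\text{for all }x\in\mathbb R^n. \tag{2.1}$$
Taking $x\in S(p)$ shows that $\lambda_jf_j(x,u_j)=0$ for every $j$. The next lemma follows the dual approach of [7].

**Lemma 2.2.** *Let $p$ be regular. There is a neighborhood $V_0$ of $p$ on which the sets $S(\widetilde p)$ and $D(\widetilde p)$ are nonempty and uniformly bounded. If $p_k\to p$, then the cluster points of sequences chosen from $S(p_k)$ lie in $S(p)$, and those of sequences chosen from $D(p_k)$ lie in $D(p)$. Moreover, there is $\kappa>0$ such that*
$$v(\widetilde p)-v(\check p)\le\kappa\,\delta(\widetilde p,\check p)+\sum_{j=1}^q\widetilde\lambda_j\check f_j(\check x,\widetilde u_j) \tag{2.2}$$
*for all $\widetilde p,\check p\in V_0$, $\check x\in S(\check p)$ and $(\widetilde\lambda,\widetilde u)\in D(\widetilde p)$.*

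*Proof.* Let $\widehat x$ be a Slater point. The compact sets $U_j^\alpha$ decrease to $U_j^0$ as $\alpha\downarrow0$. Hence there is $\eta>0$ with $\widetilde f_j(\widehat x,\cdot)\le-\eta$ on $U_j^{\widetilde\alpha}$ for all $\widetilde p$ near $p$.

The sets $\{x\in C(\widetilde p)\mid\widetilde c^\top x\le\widetilde c^\top\widehat x\}$ are uniformly bounded near $p$. Otherwise, normalizing an unbounded sequence would give $w\neq0$ with $c^\top w\le0$ and $\mathcal A_j(u)^\top w\le0$ on every $U_j^0$, and $w$ would be a recession direction of $S(p)$. So the sets $S(\widetilde p)$ are nonempty and uniformly bounded.

The subdifferential of $x\mapsto\max_{u\in U_j^{\widetilde\alpha}}\widetilde f_j(x,u)$ is the image under $\widetilde{\mathcal A}_j$ of the convex set of maximizers. The Karush–Kuhn–Tucker theorem therefore gives $D(\widetilde p)\ne\emptyset$. Evaluating (2.1) at $\widehat x$ gives the uniform bound $\eta\sum_j\widetilde\lambda_j\le\widetilde c^\top\widehat x-v(\widetilde p)$.

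For the statement on cluster points, we may pass to a subsequence and assume that both $x_k\in S(p_k)$ and $(\lambda_k,u_k)\in D(p_k)$ converge, say to $\overline x$ and $(\overline\lambda,\overline u)$. Then $\overline u_j\in U_j^0$, and $\overline x\in C(p)$ because $U_j^0\subset U_j^{\alpha_k}$. In the limit,
$$c^\top x+\sum_j\overline\lambda_jf_j(x,\overline u_j)=c^\top\overline x\quad\text{for all }x.$$
Thus $c^\top x\ge c^\top\overline x$ on $C(p)$, so $\overline x\in S(p)$ and $(\overline\lambda,\overline u)\in D(p)$.

Finally, $v(\widetilde p)=\widetilde c^\top\check x+\sum_j\widetilde\lambda_j\widetilde f_j(\check x,\widetilde u_j)$ by (2.1). Replacing $\widetilde c,\widetilde f_j$ by $\check c,\check f_j$ and using the uniform bounds gives (2.2). □

Let $e_j:=\dim U_j^0$, and let $\rho_j$ be the maximal rank of $M_j$ on $U_j^0$. Let $d_j$ be the least nonnegative integer such that
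$$\operatorname{dist}(u,U_j^0)\lesssim r_j(u)^{2^{-d_j}},$$
and put $d:=\max_jd_j$. The existence of $d_j$ is Sturm's theorem [19]. We repeat the argument to obtain the count that we need.

**Lemma 2.3.** *We have $d_j\le\min\{s_j-e_j,\ m_j-\max\{\rho_j,1\}\}$.*

*Proof.* We omit the index $j$. For an affine space $X\supset U^0$, let $E(X)$ be the sum of the ranges of the matrices $M(u)$, $u\in X$. Let $K(X)$ be the cone of positive semidefinite matrices with range in $E(X)$. For $u\in X$ we have $\operatorname{dist}(M(u),K(X))\lesssim r(u)$.

Let $X_0$ be the whole space, and suppose that $X_k\supset U^0$ satisfies $\operatorname{dist}(u,X_k)\lesssim r(u)^{2^{-k}}$. The projection $u'$ of $u$ onto $X_k$ then satisfies $r(u')\lesssim r(u)^{2^{-k}}$. If $K(X_k)$ is polyhedral or $M(X_k)$ meets $\operatorname{ri}K(X_k)$, then (F2) gives $\operatorname{dist}(u,U^0)\lesssim r(u)^{2^{-k}}$, and we stop.

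Otherwise $\dim E(X_k)>\max\{\rho,1\}$. Applying (F2) in the span of $K(X_k)$, where this cone is self-dual, gives a nonzero $W\in K(X_k)$ orthogonal to $M(X_k)$. Put
$$X_{k+1}:=\{u\in X_k\mid WM(u)=0\}\supset U^0.$$
Then $E(X_{k+1})\subset E(X_k)\cap\ker W\subsetneq E(X_k)$, so also $X_{k+1}\subsetneq X_k$. By (F3) with $Y=M(u')+r(u')I$, we have $\|WM(u')\|\lesssim r(u')^{1/2}$. Hence $\operatorname{dist}(u,X_{k+1})\lesssim r(u)^{2^{-k-1}}$.

Each step lowers both $\dim X_k$ and $\dim E(X_k)$. We always have $\dim X_k\ge e$, and a step requires $\dim E(X_k)>\max\{\rho,1\}$. The bound follows. □

Let $K_j$ be the cone of affine functions on $\operatorname{aff}U_j^0$ that are nonnegative on $U_j^0$. It lies in a space of dimension $e_j+1$, on which we fix an inner product.

For a closed convex cone $K$, let $\ell(K)$ be the largest number of nonpolyhedral cones in a strictly decreasing chain of faces of $K$. This is the *distance to polyhedrality* of [12]. Put $\ell_j:=\ell(K_j)$. For example, $\ell_j=0$ if $U_j^0$ is a polytope, and $\ell_j\le1$ if it is an ellipsoid.

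We call $K$ a *proper image* if $K=\pi(\mathbb S_+^\rho)$ for some $\rho\ge0$ and a linear map $\pi$ with $\ker\pi\cap\mathbb S_+^\rho=\{0\}$. In that case $\|Y\|\le\kappa\|\pi(Y)\|$ on $\mathbb S_+^\rho$ for some $\kappa$, and $K$ is closed.

**Lemma 2.4.** *Each $K_j$ is a proper image, and*
$$\ell_j\le\min\{s_j,m_j\}-1,\qquad d_j+\ell_j\le\min\{s_j,m_j-1\}. \tag{2.3}$$

*Proof.* If $e_j=0$, then $K_j$ is a ray, $\ell_j=0$, and Lemma 2.3 gives (2.3).

Let $e_j\ge1$ and $\widehat u\in\operatorname{ri}U_j^0$. The range of $M_j(\widehat u)$ contains that of $M_j(u)$ for every $u\in U_j^0$, and hence for every $u\in\operatorname{aff}U_j^0$. Restriction to this range gives an affine map $\widehat M:\operatorname{aff}U_j^0\to\mathbb S^{\rho_j}$ with $\widehat M(\widehat u)\succ0$ and $U_j^0=\{u\mid\widehat M(u)\succeq0\}$. Compactness forces $\rho_j\ge2$.

Put $\pi(Y):=\langle Y,\widehat M(\cdot)\rangle$. For nonzero $Y\succeq0$, this function belongs to $K_j$ and is positive at $\widehat u$. By semidefinite duality under strict feasibility, $h-\min_{U_j^0}h\in\pi(\mathbb S_+^{\rho_j})$ for every affine function $h$. Adding these relations for a nonconstant $h$ and for $-h$ shows that the positive constants lie in $\pi(\mathbb S_+^{\rho_j})$. Thus $K_j=\pi(\mathbb S_+^{\rho_j})$ is a proper image.

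A nonpolyhedral face of $K_j$ has dimension at least three, and its preimage in $\mathbb S_+^{\rho_j}$ is a face of rank at least two. Both numbers decrease strictly along a chain. Therefore $\ell_j\le\min\{e_j,\rho_j\}-1$, which together with Lemma 2.3 gives (2.3). □

## 3. Sharp Hölder stability of the solution map

In this section we prove an error bound for $S(p)$, derive a rate for the solution map, and show that the rate is optimal. We begin with a single conic constraint.

**Lemma 3.1.** *Let $K$ be a proper image, let $G$ be an affine map on an affine space $X$, and let $\Gamma:=G^{-1}(K)\ne\emptyset$. There is a face $F$ of $K$, itself a proper image, such that $G(\Gamma)\subset F$ and*
$$\operatorname{dist}(x,\Gamma)\lesssim\operatorname{dist}(G(x),K)^{2^{-(\ell(K)-\ell(F))}},\qquad x\in X.$$

*Proof.* We use induction on $\ell(K)$. If $K$ is polyhedral or $G(X)$ meets $\operatorname{ri}K$, then $F=K$ works by (F2).

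Otherwise take $z$ from (F2) and put $K':=K\cap z^\perp$. Then $\Gamma=G^{-1}(K')$ and $\ell(K')<\ell(K)$. Write $K=\pi(\mathbb S_+^\rho)$, put $W:=\pi^*z\succeq0$, and let $\Pi$ be as in (F3). Then $K'=\pi(\Pi\,\mathbb S_+^\rho\,\Pi)$ is a proper image.

Let $\pi(Y)$, with $Y\succeq0$, be the projection of $G(x)$ onto $K$. The matrix $Y$ stays bounded when $x$ does, and
$$\langle W,Y\rangle=\langle z,\pi(Y)-G(x)\rangle\lesssim\operatorname{dist}(G(x),K).$$
By (F3), $\operatorname{dist}(G(x),K')\lesssim\operatorname{dist}(G(x),K)^{1/2}$. The induction hypothesis for $K'$ completes the proof. □

Define
$$L:=\max\Big\{\sum_{j\in J}\ell_j\ \Big|\ J\subset\{1,\dots,q\},\ |J|\le n-1\Big\}.$$

**Proposition 3.2. (Error bound for the solution set)** *Let $p$ be regular, and put*
$$R(x):=[c^\top x-v(p)]_++\sum_{j=1}^q\max_{u\in U_j^0}[f_j(x,u)]_+ .$$
*Then $\operatorname{dist}(x,S(p))\lesssim R(x)^{2^{-L}}$.*

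*Proof.* Let $G_j(x)$ be the restriction of $-f_j(x,\cdot)$ to $\operatorname{aff}U_j^0$. Adding the constant $R(x)$ to $G_j(x)$ gives an element of $K_j$, so $\operatorname{dist}(G_j(x),K_j)\lesssim R(x)$.

We proceed in rounds. At the start of a round we have an affine space $X\supset S(p)$, faces $F_j\supset G_j(S(p))$ of $K_j$ that are proper images, and an integer $k\ge0$ such that
$$\operatorname{dist}(x,X)+\sum_{j=1}^q\operatorname{dist}(G_j(x),F_j)\lesssim R(x)^{2^{-k}},\qquad x\in\mathbb R^n. \tag{3.1}$$
Initially $X=\mathbb R^n$, $F_j=K_j$ and $k=0$. If $X$ is a point, then $X=S(p)$ and we stop. Otherwise put
$$\Gamma_0:=\{x\in X\mid c^\top x\le v(p)\},\qquad \Gamma_j:=\{x\in X\mid G_j(x)\in F_j\}.$$
Then $S(p)=\bigcap_{j=0}^q\Gamma_j$.

*Step 1: reducing the constraints separately.* Apply Lemma 3.1 to each of $\Gamma_1,\dots,\Gamma_q$. This gives faces $F_j'$ of $F_j$ with $G_j(\Gamma_j)\subset F_j'$. Put
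$$k':=k+\max_j\big(\ell(F_j)-\ell(F_j')\big). \tag{3.2}$$
Project $x$ onto $X$ and use (3.1), together with (F2) for the polyhedron $\Gamma_0$. We obtain
$$\sum_{j=0}^q\operatorname{dist}(x,\Gamma_j)\lesssim R(x)^{2^{-k'}}. \tag{3.3}$$
In particular, $\operatorname{dist}(G_j(x),F_j')\lesssim R(x)^{2^{-k'}}$. If $S(p)$ has an interior point relative to $X$, then (F1) and (3.3) give $\operatorname{dist}(x,S(p))\lesssim R(x)^{2^{-k'}}$, and we stop.

*Step 2: lowering the dimension without loss in the exponent.* Suppose that $S(p)$ has no such point. We claim that there is a hyperplane $X'$ of $X$ with
$$\operatorname{dist}(x,X')\lesssim\sum_{j=0}^q\operatorname{dist}(x,\Gamma_j). \tag{3.4}$$
If some $\Gamma_j$ has empty interior in $X$, take a hyperplane containing it.

Otherwise the product of the interiors of the $\Gamma_j$ is a nonempty open convex subset of $X^{q+1}$ that misses the diagonal. Fix $\overline x\in S(p)$. Separation gives vectors $\zeta_0,\dots,\zeta_q$ parallel to $X$, not all zero, with $\sum_j\zeta_j=0$ and $\zeta_j^\top(x-\overline x)\le0$ on $\Gamma_j$. Hence, for every $i$ and $x$,
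$$|\zeta_i^\top(x-\overline x)|\le\sum_{j=0}^q\|\zeta_j\|\operatorname{dist}(x,\Gamma_j).$$
Choose $i$ with $\zeta_i\ne0$ and put $X':=\{x\in X\mid\zeta_i^\top(x-\overline x)=0\}$. This proves (3.4).

By (3.4), $X'\supset S(p)$. By (3.3) and (3.4), the estimate (3.1) holds for $X'$, $F_j'$ and $k'$, and the next round begins.

*Step 3: counting.* In the first round the Slater point satisfies $G_j(\widehat x)\in\operatorname{int}K_j$. So we may take $F_j'=K_j$ and $k'=0$. In the later rounds that reach Step 1, the dimensions of $X$ are distinct elements of $\{1,\dots,n-1\}$.

For each of these rounds choose an index attaining the maximum in (3.2), and let $J$ be the set of chosen indices. Then $|J|\le n-1$. The total decrease of $\ell(F_j)$ over all rounds is at most $\ell_j$. Thus the increments in (3.2) add up to at most $\sum_{j\in J}\ell_j\le L$. □

**Theorem 3.3. (Upper Hölder continuity of the solution map)** *Let $p$ be regular. There is $\kappa>0$ such that, for all $\widetilde p$ near $p$,*
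$$\emptyset\ne S(\widetilde p)\subset S(p)+\kappa\big(\delta(\widetilde p,p)+\widetilde\alpha^{2^{-d}}\big)^{2^{-L}}\mathbb B. \tag{3.5}$$
*Moreover, $d+L\le N$, with $N$ as in (1.3). Consequently, for some $\kappa'>0$ and all $\widetilde p$ near $p$,*
$$S(\widetilde p)\subset S(p)+\kappa'\|\widetilde p-p\|^{2^{-N}}\mathbb B. \tag{3.6}$$

*Proof.* For $\overline x\in S(p)$ and $u\in U_j^{\widetilde\alpha}$, we have $f_j(\overline x,u)\lesssim\operatorname{dist}(u,U_j^0)\lesssim\widetilde\alpha^{2^{-d}}$. Hence (2.2) gives
$$v(\widetilde p)-v(p)\lesssim\delta(\widetilde p,p)+\widetilde\alpha^{2^{-d}}.$$
The sets $S(\widetilde p)$ are nonempty and uniformly bounded. Since $U_j^0\subset U_j^{\widetilde\alpha}$, every $\widetilde x\in S(\widetilde p)$ satisfies
$$R(\widetilde x)\lesssim\delta(\widetilde p,p)+[v(\widetilde p)-v(p)]_+. \tag{3.7}$$
Proposition 3.2 now gives (3.5).

Choose $i$ with $d_i=d$ and a set $J$ attaining $L$. Then $|J\setminus\{i\}|\le\min\{n,q\}-1$, so (2.3) yields
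$$d+L\le(d_i+\ell_i)+\sum_{j\in J\setminus\{i\}}\ell_j\le N .$$
This proves (3.6). □

The following construction joins Sturm's example [19] to several constraints built from a dual version of it.

**Theorem 3.4. (Optimality of the exponent)** *Let $n,q,s\ge1$ and $m\ge2$. There is a program with at most $n$ variables, at most $q$ robust constraints, $s_j\le s$ and $m_j\le m$, and a regular parameter $p=(c,\mathcal A,\mathcal B,0)$, with the following property. We have $S(p)=\{0\}$, while for some $\kappa_0>0$ and all small $\alpha>0$ the set $S(c,\mathcal A,\mathcal B,\alpha)$ contains a point of norm at least $\kappa_0\alpha^{2^{-N}}$.*

*Proof.* In this proof the coordinates of $u$ carry subscripts. Put $k:=\min\{s,m-1\}$ and $\mu:=\min\{s,m\}$. Put $\nu:=\min\{n,q\}$ if $\mu\ge2$, and $\nu:=1$ otherwise. Then $N=k+(\nu-1)(\mu-1)$. We minimize $x_1$ over $x\in\mathbb R^\nu$ subject to $\nu$ robust constraints.

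*The first constraint.* For $u\in\mathbb R^k$ let
$$M_1(u):=\begin{pmatrix}1&u^\top\\ u&\operatorname{diag}(0,u_1,\dots,u_{k-1})\end{pmatrix},$$
and require $x_1\ge u_k$ for all $u\in U_1^\alpha$. The zero diagonal entry forces successively $u_1=\dots=u_k=0$ on $U_1^0$, so $U_1^0=\{0\}$.

For $\alpha>0$, the point $u_i=\alpha^{2^{-i}}/k$ satisfies
$$\frac{u_1^2}{\alpha}+\sum_{i=2}^k\frac{u_i^2}{u_{i-1}+\alpha}\le1,$$
so it lies in $U_1^\alpha$ by a Schur complement. The first constraint is therefore $x_1\ge t_\alpha$, where $t_\alpha\ge\alpha^{2^{-k}}/k$ and $t_\alpha\to t_0=0$ as $\alpha\downarrow0$. This settles the case $\nu=1$.

*The other constraints.* Let $\nu\ge2$ and $P:=2^{\mu-1}$. For $u\in\mathbb R^\mu$ put $u_0:=1-\sum_{i=2}^\mu u_i$ and
$$M(u):=\begin{pmatrix}2u_0&u_1&\cdots&u_{\mu-1}\\ u_1&2u_2&&\\ \vdots&&\ddots&\\ u_{\mu-1}&&&2u_\mu\end{pmatrix}\in\mathbb S^\mu . \tag{3.8}$$
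Let $U^\alpha$ be the corresponding sets. Since $\operatorname{tr}M(u)=2$, the set $U^0$ is compact. For $j=2,\dots,\nu$ we require
$$h_j(x,u):=u_0-u_1x_j+u_\mu x_{j-1}\ge0\quad\text{for all }u\in U^\alpha .$$
Put $y_i:=x_j^{2^{i-1}}$ and $y:=(1,-y_1,\dots,-y_{\mu-1})$. Expanding gives
$$h_j(x,u)=\tfrac12y^\top M(u)y+u_\mu(x_{j-1}-x_j^P). \tag{3.9}$$

For $\alpha=0$, the $j$th constraint is equivalent to $x_{j-1}\ge x_j^P$. Sufficiency follows from (3.9). For necessity, put $w_\mu:=1$ and $w_i:=2y_iw_{i+1}$ for $i=\mu-1,\dots,1$, so that $w_i\ge0$ for $i\ge2$. With unit vectors $\mathbf e_0,\dots,\mathbf e_{\mu-1}$, the matrix
$$\sum_{i=1}^{\mu-1}2w_{i+1}(y_i\mathbf e_0+\mathbf e_i)(y_i\mathbf e_0+\mathbf e_i)^\top$$
is positive semidefinite, has the pattern (3.8), and annihilates $y$. Scaling it to trace two gives $u\in U^0$ with $u_\mu>0$ and $M(u)y=0$. Now (3.9) proves necessity.

Taking $x_j=1$ and adding $\mathbf e_0\mathbf e_0^\top$ before scaling gives a point with $M(u)\succ0$. Thus $\operatorname{dist}(u,U^0)\lesssim\alpha$ on $U^\alpha$, by (F2).

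On $U^0$, the equality $u_\mu=0$ forces $u_1=\dots=u_\mu=0$ and $u_0=1$. By compactness there is therefore $\eta>0$ with $\frac12y^\top M(u)y+u_\mu\ge\eta$ for $u\in U^0$ and $|x_j|\le1$. It follows from (3.9) that, for a constant $\kappa$,
$$h_j(x,u)\ge\eta(x_{j-1}-x_j^P)-\kappa\alpha\quad\text{if }u\in U^\alpha,\ x\in[0,1]^\nu,\ x_{j-1}\ge x_j^P. \tag{3.10}$$

Hence $(\frac12,\dots,\frac12)$ is a Slater point at $\alpha=0$. Since $P$ is even, $S(p)=\{0\}$. For small $\alpha>0$ put $x_1:=t_\alpha$ and $x_j:=(x_{j-1}/2)^{1/P}$. Then $x_{j-1}-x_j^P=x_{j-1}/2\gtrsim\alpha^{1/2}$, so $x$ is feasible by (3.10). It is optimal because $x_1=t_\alpha$, and
$$x_\nu\gtrsim\alpha^{2^{-k}P^{-(\nu-1)}}=\alpha^{2^{-N}}. \qquad\square$$

## 4. Hölder and Lipschitz continuity of the optimal value function

We now characterize two-sided continuity of $v$ of each order at a given parameter. For regular $p$, the set of *critical pairs* of the $j$th constraint is
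$$T_j(p):=\{(\overline u_j,g_j(\overline x))\mid \overline x\in S(p),\ (\overline\lambda,\overline u)\in D(p),\ f_j(\overline x,\overline u_j)=0\}.$$
This set is compact and may be empty. Each pair consists of a worst-case scenario and an outer normal to $U_j^0$ at that scenario. The multiplier $\overline\lambda_j$ is allowed to vanish.

We say that $M_j$ has a *support error bound of order $\theta$* at $(\overline u,\overline g)$ if, for some $\tau>0$,
$$g^\top u-\sigma_j^0(g)\le\tau\,r_j(u)^\theta\quad\text{for all }(u,g)\text{ near }(\overline u,\overline g). \tag{4.1}$$
An ordinary error bound controls the violation of all supporting inequalities of $U_j^0$. Condition (4.1) concerns only those whose normals are close to $\overline g$.

**Theorem 4.1. (Characterization of Hölder and Lipschitz continuity)** *Let $p=(c,\mathcal A,\mathcal B,0)\in Z$ and $\theta\in(0,1]$. The following are equivalent.*

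(i) *There are $\kappa>0$ and a neighborhood $V$ of $p$ on which $v$ is finite and*
$$|v(\widetilde p)-v(\check p)|\le\kappa\|\widetilde p-\check p\|^\theta\quad\text{for all }\widetilde p,\check p\in V.$$

(ii) *There are $\kappa>0$ and a neighborhood $V$ of $p$ on which $v$ is finite and*
$$v(\widetilde p)-v(\check p)\le\kappa\big(\delta(\widetilde p,\check p)+[\widetilde\alpha^\theta-\check\alpha^\theta]_+\big)\quad\text{for all }\widetilde p,\check p\in V.$$

(iii) *The parameter $p$ is regular, and each $M_j$ has a support error bound of order $\theta$ at every pair in $T_j(p)$.*

*Proof.* [**(ii) ⟹ (i)**] This follows from $\delta(\widetilde p,\check p)\lesssim\|\widetilde p-\check p\|$ and $|\widetilde\alpha^\theta-\check\alpha^\theta|\le|\widetilde\alpha-\check\alpha|^\theta$.

[**(i) ⟹ (iii)**] The program remains feasible when all $b_j^0$ are slightly decreased, so the Slater condition holds. If $C(p)$ had a recession direction $w\neq0$ with $c^\top w\le0$, the objective $c-\epsilon w$ would give the value $-\infty$ for every $\epsilon>0$. Hence the sublevel sets of the program are compact, and $p$ is regular.

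Fix $j$, $\overline x\in S(p)$ and $(\overline\lambda,\overline u)\in D(p)$ with $f_j(\overline x,\overline u_j)=0$. Put $\overline g:=g_j(\overline x)$. The maximum of $f_j(\overline x,\cdot)$ over $U_j^0$ is zero, so
$$f_j(\overline x,w)=\overline g^\top w-\sigma_j^0(\overline g)\quad\text{for all }w\in\mathbb R^{s_j}. \tag{4.2}$$
Given $\eta>0$ and $(u,g)$ near $(\overline u_j,\overline g)$, put $(\lambda_j,u_j):=(\overline\lambda_j+\eta,u)$ and $(\lambda_i,u_i):=(\overline\lambda_i,\overline u_i)$ for $i\ne j$. Define
$$\widetilde c:=-\sum_{i=1}^q\lambda_i\mathcal A_i(u_i),\qquad \widetilde{\mathcal B}_j(w):=\mathcal A_j(w)^\top\overline x-g^\top w+\sigma_j^0(g),$$
and leave the other coefficients unchanged. Let $p_0$ and $p_1$ be the parameters with these coefficients and with $\alpha=0$ and $\alpha=r_j(u)$, respectively.

By (2.1) and (4.2), both parameters tend to $p$ as $(\eta,u,g)\to(0,\overline u_j,\overline g)$. We can therefore fix $\eta>0$ so that $p_0,p_1\in V$ for all $(u,g)$ in a neighborhood of $(\overline u_j,\overline g)$.

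Since $\widetilde f_j(\overline x,w)=g^\top w-\sigma_j^0(g)$, the point $\overline x$ is feasible for $p_0$. Thus $v(p_0)\le\widetilde c^\top\overline x$.

The function $x\mapsto\widetilde c^\top x+\sum_i\lambda_i\widetilde f_i(x,u_i)$ is constant by the choice of $\widetilde c$. It is a lower bound for $v(p_1)$, because $u_i\in U_i^{r_j(u)}$ for every $i$. Evaluating it at $\overline x$, and using $\overline\lambda_if_i(\overline x,\overline u_i)=0$, gives
$$v(p_1)\ge\widetilde c^\top\overline x+\lambda_j\big(g^\top u-\sigma_j^0(g)\big).$$
Therefore $\lambda_j(g^\top u-\sigma_j^0(g))\le v(p_1)-v(p_0)\le\kappa r_j(u)^\theta$. This proves (4.1) with $\tau=\kappa/\eta$.

[**(iii) ⟹ (ii)**] By compactness, there are open sets $O_j\supset T_j(p)$ on which the inequality in (4.1) holds with a common $\tau$.

We claim that there is a neighborhood $V\subset V_0$ of $p$ such that
$$\check f_j(\check x,\widetilde u_j)>0\ \Longrightarrow\ (\widetilde u_j,\check g_j(\check x))\in O_j \tag{4.3}$$
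for all $\widetilde p,\check p\in V$, $\check x\in S(\check p)$ and $(\widetilde\lambda,\widetilde u)\in D(\widetilde p)$. Otherwise Lemma 2.2 gives, for some $j$, limits $\overline x\in S(p)$ and $(\overline\lambda,\overline u)\in D(p)$ with $f_j(\overline x,\overline u_j)\ge0$ and $(\overline u_j,g_j(\overline x))\notin O_j$. Feasibility of $\overline x$ forces $f_j(\overline x,\overline u_j)=0$. The pair then belongs to $T_j(p)\subset O_j$, a contradiction.

Consider a term in (2.2) with $\check f_j(\check x,\widetilde u_j)>0$, and write $u:=\widetilde u_j$ and $g:=\check g_j(\check x)$. Since $\check x\in C(\check p)$, we have $\check\alpha<\widetilde\alpha$ and
$$\check f_j(\check x,u)\le g^\top u-\sigma_j^{\check\alpha}(g).$$
Put $t:=\check\alpha/\widetilde\alpha$. Since $M_j$ is affine, $tu+(1-t)U_j^0\subset U_j^{\check\alpha}$. Using (4.3) and $\theta(1-t)\le1-t^\theta$, we get
$$g^\top u-\sigma_j^{\check\alpha}(g)\le(1-t)\big(g^\top u-\sigma_j^0(g)\big)\le\tau(1-t)\widetilde\alpha^\theta\le\frac\tau\theta(\widetilde\alpha^\theta-\check\alpha^\theta).$$
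The multipliers in (2.2) are uniformly bounded, so (ii) follows. □

We call $\theta$ *admissible* at $p$ if the statements of Theorem 4.1 hold.

**Corollary 4.2.** *A parameter $p=(c,\mathcal A,\mathcal B,0)$ is regular if and only if $2^{-d}$ is admissible at $p$, and $d\le\min\{s,m-1\}$. If every $U_j^0$ has an interior point, then $v$ is finite and Lipschitz continuous near $p$ if and only if $p$ is regular.*

*Proof.* We have $g^\top u-\sigma_j^0(g)\le\|g\|\operatorname{dist}(u,U_j^0)$, so (4.1) always holds with $\theta=2^{-d}$. Lemma 2.3 gives the bound on $d$, and it gives $d_j=0$ when $e_j=s_j$. □

For regular $p$, let $\theta(p)$ be the supremum of the admissible exponents. We next construct programs for which $\theta(p)$ can be computed and differs from $2^{-d}$.

Let $H,H_1,\dots,H_h$ be affine maps with values in symmetric matrices, all positive definite at some point $\widehat y$. Suppose that $\Omega:=\{y\mid H(y)\succeq0\}$ is compact and that every $H_i$ is positive semidefinite on $\Omega$. Let $\varphi$ be a linear function whose unique minimizer over $\Omega$ is $y=0$. With $\mathbf e$ denoting the last unit vector of the appropriate size, put
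$$\psi(y):=\max\{t\mid H_i(y)\succeq t\,\mathbf e\mathbf e^\top,\ i=1,\dots,h\},\qquad y\in\Omega .$$

Fix $k\ge1$ and put $P:=2^k$. For $u=(y,z)$ with $z\in\mathbb R^k$ and $z_0:=0$, let $M(u)$ be block diagonal with blocks
$$H(y),\qquad \begin{pmatrix}H_i(y)&z_l\mathbf e\\ z_l\mathbf e^\top&z_{l-1}\end{pmatrix}\quad(1\le i\le h,\ 1\le l\le k).$$
Then $U^0=\Omega\times\{0\}$. Let $p$ be the parameter, at $\alpha=0$, of the program
$$\inf_{x\in\mathbb R}\{x\mid -x\le\varphi(y)\ \ \forall(y,z)\in U^\alpha\}. \tag{4.4}$$
Here $n=q=1$, the parameter $p$ is regular, and $S(p)=\{0\}$. The only critical pair is $(0,\overline g)$, where $\overline g^\top u=-\varphi(y)$.

**Lemma 4.3.** *The program (4.4) has the following properties.*

(a) *If $y\in\Omega$, $\alpha\in(0,1]$ and $z_l=\psi(y)^{1-2^{-l}}\alpha^{2^{-l}}$ for $l=1,\dots,k$, then $(y,z)\in U^\alpha$.*

(b) *The Hausdorff distance between $U^\alpha$ and $U^0$ has exact order $\alpha^{1/P}$, and $d=k$.*

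(c) *Let $\gamma\in(0,1]$. Suppose that to each $y\in\Omega$ one can assign $y^*\in\Omega$ so that $\xi(y):=\varphi(y)-\varphi(y^*)\ge0$ satisfies $\|y-y^*\|\lesssim\xi(y)$ and $\psi(y)\lesssim\xi(y)^\gamma$. Then $\theta:=1/(P-\gamma(P-1))$ is admissible.*

*Proof.* Part (a) follows from $H_i(y)\succeq\psi(y)\mathbf e\mathbf e^\top$ and $z_l^2\le\psi(y)(z_{l-1}+\alpha)$.

Choose $\beta>0$ such that $H(\widehat y)$ and all $H_i(\widehat y)$ dominate $\beta I$. Let $u=(y,z)$ have residual $r:=r(u)\in(0,\beta]$, and put $y':=(\beta y+r\widehat y)/(\beta+r)$. Then $\|y-y'\|\lesssim r$, and
$$2H(y')\succeq H(y)+rI\succeq0,\qquad 2H_i(y')\succeq H_i(y)+rI .$$
Hence $y'\in\Omega$, and Schur complements in $M(u)+rI\succeq0$ give $z_l^2\le2\psi(y')(z_{l-1}+r)$.

Put $\zeta_l:=|z_l|+r$ and $\Psi:=4\psi(y')+2r$. Then $\zeta_0=r\le\Psi$ and $\zeta_l^2\le\Psi\zeta_{l-1}$, so $\zeta_l\le\Psi(r/\Psi)^{1/P}$ for $l\le k$. Thus
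$$\|z\|\lesssim r+\psi(y')^{1-1/P}r^{1/P}. \tag{4.5}$$
Since $\psi$ is bounded, $\operatorname{dist}(u,U^0)\lesssim r^{1/P}$. Part (a) at $y=\widehat y$ gives the matching lower bound. This proves (b).

For (c), put $\xi:=\xi(y')$ and $u^*:=((y')^*,0)\in U^0$. The definition of $\theta$ says that
$$\gamma(1-1/P)+1/(P\theta)=1. \tag{4.6}$$
By the weighted arithmetic–geometric mean inequality, $\xi^{\gamma(1-1/P)}r^{1/P}\le\xi+r^\theta$. So (4.5) gives $\|u-u^*\|\lesssim\xi+r^\theta$. If $\|g-\overline g\|\le\epsilon$, then
$$g^\top u-\sigma^0(g)\le g^\top(u-u^*)\le-\xi+\kappa r+\kappa\epsilon(\xi+r^\theta),$$
where $\kappa$ does not depend on $\epsilon$. Taking $\epsilon\le1/\kappa$ proves (4.1); the case $r=0$ is trivial. Theorem 4.1 completes the proof. □

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the existential theory of the reals, and $\forall\mathbb R\supset\mathrm{coNP}$ is the class of their complements. It is $\exists\mathbb R$-complete to decide whether there are points in the plane whose triples have prescribed nonzero orientations [14, 18]; see also [13]. Each orientation determinant is a quadratic form in the coordinates of the points. Hence it is $\exists\mathbb R$-hard to decide, for rational symmetric matrices $Q_1,\dots,Q_h$, whether the system
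$$Q_i[w]:=w^\top Q_iw>0,\qquad i=1,\dots,h, \tag{4.7}$$
has a solution.

**Theorem 4.4. (Hardness of recognizing Lipschitz continuity)** *Fix $k\ge1$. Given rational data, it is $\forall\mathbb R$-hard, and hence coNP-hard, to decide whether $v$ is Lipschitz continuous near $p$. This remains true for instances in which $n=q=1$, $p$ is regular, $d=k$, and either $v$ is Lipschitz continuous near $p$ or $\theta(p)=2^{-k}$.*

*Proof.* Given (4.7), rescale so that the spectral norms satisfy $\|Q_i\|\le\frac12$. Let $\Omega$ be the compact set of $y=(w,\eta,t)$, with $\eta\in\mathbb R^h$ and $t\in\mathbb R$, such that
$$\eta\ge0,\qquad \|w\|^2+\max_i|\eta_i-Q_i[w]|\le t\le1 .$$
It is described by the block diagonal matrix $H$ with blocks
$$(\eta_i),\qquad(1-t),\qquad\begin{pmatrix}t\pm\eta_i&w^\top\\ w&(I\pm Q_i)^{-1}\end{pmatrix}.$$
These blocks are positive definite at $w=0$, $\eta_i=\frac14$, $t=\frac12$. Take $H_i(y):=(\eta_i)$ and $\varphi(y):=t$, so that $\psi(y)=\min_i\eta_i$. The program (4.4) is computable in polynomial time, and $d=k$ by Lemma 4.3(b).

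Suppose that (4.7) has no solution. For $y\in\Omega$ put $\Delta:=t-\psi(y)-\|w\|^2$. Then $\Delta\ge-Q_i[w]$ for every $i$. Since some $Q_i[w]$ is nonpositive, $\Delta\ge0$.

Let $\eta_i^*$ be the projection of $\eta_i$ onto $[Q_i[w]-\Delta,\,Q_i[w]+\Delta]$. The right endpoint is nonnegative, so $\eta_i^*\ge0$. Also $|\eta_i-\eta_i^*|\le\psi(y)$, because $|\eta_i-Q_i[w]|\le\Delta+\psi(y)$. Thus $y^*:=(w,\eta^*,t-\psi(y))$ lies in $\Omega$, with $\xi(y)=\psi(y)$. Lemma 4.3(c) with $\gamma=1$ shows that $v$ is Lipschitz continuous near $p$.

Suppose that (4.7) has a solution $w_0$. By homogeneity it can be taken arbitrarily small. Then $y_0:=(w_0,(Q_i[w_0])_i,\|w_0\|^2)$ lies in $\Omega$, and $\psi(y_0)>0$. For $\epsilon>0$ define $g$ by
$$g^\top u:=2w_0^\top w-t+\epsilon z_k.$$
Then $\sigma^0(g)=\|w_0\|^2$. The point $u=(y_0,z)\in U^\alpha$ of Lemma 4.3(a) satisfies
$$g^\top u-\sigma^0(g)=\epsilon\,\psi(y_0)^{1-1/P}\alpha^{1/P}.$$
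For small fixed $w_0$ and $\epsilon$, the pair $(u,g)$ stays in any prescribed neighborhood of $(0,\overline g)$ as $\alpha\downarrow0$. So (4.1) fails for every $\theta>1/P$. By Theorem 4.1 and Corollary 4.2, $\theta(p)=2^{-k}$. □

**Theorem 4.5. (The exact exponents)** *If $p$ is regular, then $\theta(p)$ is admissible and is a rational number in $[2^{-d},1]$. Conversely, for every $k\ge1$ and every rational $\theta\in[2^{-k},1]$, there is a program with $n=q=1$ and $d=k$ that has a regular parameter $p$ with $\theta(p)=\theta$.*

*Proof.* [**Attainment and rationality**] For $\epsilon,\alpha\in(0,1)$, let $\omega_\epsilon(\alpha)$ be the maximum of zero and of the numbers $g^\top u-\sigma_j^0(g)$ with
$$1\le j\le q,\qquad u\in U_j^\alpha,\qquad \operatorname{dist}((u,g),T_j(p))\le\epsilon .$$
By Theorem 4.1 and compactness of the $T_j(p)$, an exponent $\theta\in(0,1]$ is admissible if and only if $\omega_\epsilon(\alpha)=O(\alpha^\theta)$ as $\alpha\downarrow0$ for some $\epsilon$. Since $\omega_\epsilon$ is nondecreasing in $\epsilon$, finitely many values of $\epsilon$ may be disregarded.

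The function $(\epsilon,\alpha)\mapsto\omega_\epsilon(\alpha)$ is semialgebraic by the Tarski–Seidenberg theorem. Hence $\Phi(\epsilon,\alpha,\omega_\epsilon(\alpha))\equiv0$ for a nonzero polynomial $\Phi$; see [2]. We disregard the finitely many $\epsilon$ for which $\Phi(\epsilon,\cdot,\cdot)$ is the zero polynomial.

If some $\omega_\epsilon$ vanishes near zero, then $1$ is admissible and we are done. Otherwise, Puiseux expansion gives $\omega_\epsilon(\alpha)\sim\kappa_\epsilon\alpha^{\gamma_\epsilon}$ with $\kappa_\epsilon>0$. The terms of lowest order in $\Phi(\epsilon,\alpha,\omega_\epsilon(\alpha))$ must cancel. Hence $i+l\gamma_\epsilon=i'+l'\gamma_\epsilon$ for two different monomials $\alpha^i\omega^l$ and $\alpha^{i'}\omega^{l'}$ of degree at most $\deg\Phi$.

So the $\gamma_\epsilon$ lie in a finite set of rational numbers. Therefore $\theta(p)=\min\{1,\max_\epsilon\gamma_\epsilon\}$ is rational and admissible. The lower bound $2^{-d}$ is Corollary 4.2.

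[**Realization**] The endpoints $1$ and $2^{-k}$ occur in the proof of Theorem 4.4. Let $2^{-k}<\theta<1$. Write $1/\theta=P-\gamma(P-1)$ with $\gamma=b/\nu$, where $\nu=a+b$ and $a,b$ are positive integers.

Let $\Omega$ be the set of moment vectors $(y_1,\dots,y_{2\nu})$ of probability measures on $[-1,1]$. By the solution of the truncated Hausdorff moment problem [17, Chapter 10], $\Omega$ is described, with $y_0:=1$, by
$$(y_{i+l})_{0\le i,l\le\nu}\succeq0,\qquad (y_{i+l}-y_{i+l+2})_{0\le i,l<\nu}\succeq0 .$$
Let $H$ consist of these two blocks, and put
$$H_1(y):=(y_{2b}),\qquad H_2(y):=\begin{pmatrix}y_{2a}&y_a\\ y_a&1\end{pmatrix},\qquad \varphi(y):=y_2 .$$
All the blocks are positive definite at the moments of the uniform distribution. We consider the resulting program (4.4), for which $d=k$.

For $y\in\Omega$ put $w:=y_1$ and $y^*:=(w,w^2,\dots,w^{2\nu})$. Then $\xi=y_2-w^2\in[0,1]$ is the variance. Taylor's formula at $w$ gives $\|y-y^*\|\lesssim\xi$. The definition of $\psi$ and Jensen's inequality now give
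$$\psi(y)\le y_{2b}\lesssim w^{2b}+\xi,\qquad \psi(y)\,w^{2a}\le\psi(y)\,y_{2a}\le y_{2a}-y_a^2\lesssim\xi .$$
Use the first estimate if $w^{2\nu}\le\xi$ and the second otherwise. In both cases $\psi(y)\lesssim\xi^\gamma$. So $\theta$ is admissible by Lemma 4.3(c).

To exclude larger exponents, let $t>0$ be small and put $w:=t^{1/(2\nu)}$. Let $y$ be the moment vector of the measure with mass $1-t$ at $w$ and mass $t$ at $1$. Then
$$y_{2b}\ge t^\gamma,\qquad y_{2a}\le2t^{1-\gamma},\qquad y_{2a}-y_a^2=t(1-t)(1-w^a)^2\ge t/2 .$$
Hence $\psi(y)=\min\{y_{2b},(y_{2a}-y_a^2)/y_{2a}\}\ge t^\gamma/4$.

Fix $\epsilon>0$, put $\alpha:=(8/\epsilon)^Pt^{1/\theta}$, and take $u=(y,z)\in U^\alpha$ from Lemma 4.3(a). By (4.6), $z_k\ge2t/\epsilon$. Let $g$ represent the linear function $2wy_1-y_2+\epsilon z_k$. Then $\sigma^0(g)=w^2$, and
$$g^\top u-\sigma^0(g)=-t(1-w)^2+\epsilon z_k\ge t=(\epsilon/8)^{P\theta}\alpha^\theta .$$
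As $t\downarrow0$ we have $\alpha\to0$, $u\to0$ and $\|g-\overline g\|\to\epsilon$. Since $\epsilon$ is arbitrary, no support error bound of order greater than $\theta$ holds at $(0,\overline g)$. Thus $\theta(p)=\theta$. □

*Remark 4.6.* By (3.7) and Theorem 4.1(ii), the term $\widetilde\alpha^{2^{-d}}$ in (3.5) can be replaced by $\widetilde\alpha^{\theta(p)}$. If $S(p)$ is a singleton, (3.5) also bounds the Hausdorff distance between $S(\widetilde p)$ and $S(p)$. It then gives a rate for the lower semicontinuity in [7, Theorem 3.5].

## 5. Conclusions

We have characterized two-sided Hölder and Lipschitz continuity of the optimal value near a parameter with $\alpha=0$, in terms of regularity and support error bounds at the critical pairs. At regular parameters, the best exponents are exactly the rational numbers in $[2^{-d},1]$, and recognizing the Lipschitz case is $\forall\mathbb R$-hard. For the solution map at regular parameters, the exact worst-case exponent under upper bounds on the four problem sizes is $2^{-N}$.

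The exponent $2^{-N}$ is optimal over a class of programs, and we have not determined the best exponent of $S$ at an individual parameter. We have also kept the maps $M_j$ fixed. Perturbing them can make the uncertainty sets empty, so that case needs additional assumptions.
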